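# Relaxed Clipping Revisited: A Short Proof of Bounded Outlier Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed clipping trains a robust predictor by solving a semidefinite relaxation of a truncated loss and rounding the result. Yu, Yang, Xu, White and Schuurmans showed that the rounded solution has bounded sensitivity to outliers. We give a short, elementary proof of their theorem. It evaluates one inequality at three places: along the segment joining the origin to the dual optimum, at the origin, and at the slopes of the losses at zero. The proof needs neither smoothness nor strict convexity, and it gives explicit constants.

## 1 Introduction

Truncating a convex loss is a familiar way to limit the effect of a corrupted observation. The truncated loss can be expressed through one auxiliary weight per example [2], a device that Xu, Crammer and Schuurmans combined with semidefinite relaxation for the hinge loss [7]. Some approximation is to be expected, since minimizing a sum of truncated convex functions is NP-hard [1, 4]. One must then ask whether robustness survives the approximation.

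Yu et al. [9] answered this question for general convex losses. Their main guarantee [9, Theorem 2] has two parts. The first says that the dual objective, evaluated at the rounded weights and the relaxed dual solution, is at most twice the optimal clipped objective. The second says that, for a Lipschitz loss, the retrained predictor has a bounded objective whenever the targets or the kernel matrix stay bounded. Later work developed variational M-estimation [8] and lower bounds based on perspective functions [1], but the original proof is the only one we know for this theorem.

That proof occupies displays (32)–(85) of [9] and rests on an exact dual reformulation. Its first part decomposes the relaxed solution into rank one terms, forms an averaged kernel, exchanges a minimum with a maximum, and solves the resulting problem by a pseudoinverse. Its second part, written out for strictly convex losses, differentiates the conjugate loss at the optimum, dualizes the retraining problem, and reuses the main lemma of the first part.

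This note removes all of these steps. We keep one observation from [9]: the factor two follows once the quadratic term of the relaxed objective is bounded by the optimal value. We obtain that bound by shrinking the dual solution toward the origin. For the second part we ignore the dual solution and bound the objective of the zero predictor directly. Rescaling an optimizer is a standard variational device, and comparison with the zero predictor is routine for regularized estimators [6]. Our contribution is to show that they suffice here.

## 2 Background

The data are feature vectors $\mathbf x_1,\dots,\mathbf x_n$ and targets $y_1,\dots,y_n$, with kernel matrix $K_{ij}=\mathbf x_i^\top\mathbf x_j$. The regularization constant is $\gamma>0$. Each loss $\ell_i=\ell(y_i,\cdot):\mathbb R\to[0,\infty)$ is convex.

**Conjugate Losses:** Let $\ell_i^*(a)=\sup_z\,(az-\ell_i(z))$, a convex function of $a$. The definition gives

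$$-\ell_i^*(a)\le \ell_i(z)-az,\quad\text{with equality if $a$ is a subgradient of $\ell_i$ at $z$}, \tag{1}$$

$$-\ell_i^*(0)\ge\inf_z\ell_i(z)\ge 0. \tag{2}$$

(In [9] the supremum runs over $z=\mathbf x_i^\top\boldsymbol\theta$. This differs only when $\mathbf x_i=\mathbf 0$, and our proofs apply to both conventions.) Dual vectors $\boldsymbol\alpha$ always range over the set where every $\ell_i^*(\alpha_i)$ is finite. This set is convex and contains $\mathbf 0$.

**Bounded Targets:** Targets enter the problem only through the loss, so a bound on them must be tied to the loss. We understand "$\mathbf y$ remains bounded" to entail that

$$d(y_i)=\ell(y_i,0)-\inf_z\ell(y_i,z)$$

remains bounded. This is automatic for margin losses, and for losses continuous in $y$ with targets in a compact set. It is also automatic for a $b$-Lipschitz regression loss minimized at $z=y$, where $d(y)\le b|y|$.

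The original proof tacitly uses a condition at least as strong. After its display (77), it takes $\partial\ell^*(y,a)/\partial a$ to be bounded for bounded $y$ and $a$. At $a=0$ this derivative is the minimizer $z(y)$ of the loss, and $d(y)\le b|z(y)|$. Section 6 shows that some such condition is necessary.

## 3 The Clipped Objective

For weights $\boldsymbol\rho\in[0,1]^n$ put

$$R(\boldsymbol\rho,\boldsymbol\theta)=\frac\gamma2\|\boldsymbol\theta\|^2+\sum_{i=1}^n\big(1-\rho_i+\rho_i\,\ell_i(\mathbf x_i^\top\boldsymbol\theta)\big). \tag{3}$$

Minimizing over $\rho_i$ turns the $i$th summand into the clipped loss $\min(1,\ell_i(\mathbf x_i^\top\boldsymbol\theta))$. Let $R^*=R(\boldsymbol\rho^*,\boldsymbol\theta^*)$ be the joint minimum. Since $R$ is affine in $\boldsymbol\rho$, we may take $\boldsymbol\rho^*\in\{0,1\}^n$.

## 4 The Convex Relaxation

We recall the method of [9], multiplying its matrix variable by $n+1$ and indexing rows and columns from $0$ to $n$.

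**Reformulation:** Let $B=[\mathbf 1\ \ I]$, let $\Delta(\boldsymbol\alpha)$ be the diagonal matrix with diagonal $\boldsymbol\alpha$, and let $\boldsymbol\ell^*$ have entries $\ell_i^*(\alpha_i)$. The method is built on the matrix

$$T(\boldsymbol\alpha)=\frac1{8\gamma}B^\top\Delta(\boldsymbol\alpha)K\Delta(\boldsymbol\alpha)B+\frac14\begin{bmatrix}2(\mathbf 1^\top\boldsymbol\ell^*-n)&(\boldsymbol\ell^*+\mathbf 1)^\top\\ \boldsymbol\ell^*+\mathbf 1&0\end{bmatrix}.$$

If $M$ is symmetric with $M_{00}=1$, and $\rho_i=(1+M_{0i})/2$, then multiplying out gives

$$-\operatorname{tr}(MT(\boldsymbol\alpha))=L_{\boldsymbol\rho}(\boldsymbol\alpha)-\frac1{8\gamma}\sum_{i,j=1}^n\alpha_i\alpha_jK_{ij}(BMB^\top)_{ij}, \tag{4}$$

where

$$L_{\boldsymbol\rho}(\boldsymbol\alpha)=\sum_{i=1}^n\big(1-\rho_i-\rho_i\,\ell_i^*(\alpha_i)\big). \tag{5}$$

The dual objective at weights $\boldsymbol\rho$ is $\hat R(\boldsymbol\rho,\boldsymbol\alpha)=-\mathbf m^\top T(\boldsymbol\alpha)\mathbf m$, with $\mathbf m=(1,\,2\boldsymbol\rho-\mathbf 1)$ [9, (46)]. Since $B\mathbf m=2\boldsymbol\rho$, equation (4) gives

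$$\hat R(\boldsymbol\rho,\boldsymbol\alpha)=L_{\boldsymbol\rho}(\boldsymbol\alpha)-\frac1{2\gamma}\Big\|\sum_i\rho_i\alpha_i\mathbf x_i\Big\|^2. \tag{6}$$

**Relaxation:** The relaxed problem is

$$V=\min_{M\succeq0,\ \operatorname{diag}(M)=\mathbf 1}\ \sup_{\boldsymbol\alpha}\ -\operatorname{tr}(MT(\boldsymbol\alpha)). \tag{7}$$

As usual [3], write a feasible $M$ as the Gram matrix of unit vectors $\mathbf v_0,\dots,\mathbf v_n$. Put $\mathbf u_i=(\mathbf v_0+\mathbf v_i)/2$. Then $\rho_i=\|\mathbf u_i\|^2\in[0,1]$ and $(BMB^\top)_{ij}=4\mathbf u_i^\top\mathbf u_j$, so (4) becomes

$$-\operatorname{tr}(MT(\boldsymbol\alpha))=L_{\boldsymbol\rho}(\boldsymbol\alpha)-q_M(\boldsymbol\alpha),\qquad q_M(\boldsymbol\alpha)=\frac1{2\gamma}\Big\|\sum_i\alpha_i\mathbf u_i\mathbf x_i^\top\Big\|_F^2. \tag{8}$$

**Lemma 1** $\;V\le R^*\le n$.

(This is weak duality. The supplement proves it by completing a square.)

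**Rounding:** Let $M^*$ attain the minimum in (7), and let $\boldsymbol\alpha^*$ attain the supremum for this $M^*$. Any saddle point, such as the one computed in [9], is a pair of this kind. The output is

$$\hat\rho_i=\tfrac12(1+M^*_{0i}),\qquad \hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta}R(\hat{\boldsymbol\rho},\boldsymbol\theta). \tag{9}$$

These are the weights analyzed in the original proof [9, (46)]. That paper also describes them as an average of eigenvectors of $M^*$. The two descriptions can disagree, and Section 6 shows that the guarantee fails for the eigenvector version.

## 5 Bounded Sensitivity to Outliers

We can now state Theorem 2 of [9], with explicit constants.

**Theorem 1** *The rounded solution satisfies*

$$\hat R(\hat{\boldsymbol\rho},\boldsymbol\alpha^*)\le 2V\le 2R^*\le 2n. \tag{10}$$

*If every $\ell_i$ is $b$-Lipschitz, then also*

$$R(\hat{\boldsymbol\rho},\hat{\boldsymbol\theta})\le V+\min\Big\{\sum_i d(y_i),\ \ \frac{b^2}{2\gamma}\Big(\sum_i\sqrt{K_{ii}}\Big)^2\Big\}. \tag{11}$$

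*As $V\le n$, it follows that $R(\hat{\boldsymbol\rho},\hat{\boldsymbol\theta})\le c$ for a constant $c<\infty$ whenever either $\mathbf y$ or $K$ remains bounded.*

Both parts come from the inequality $L_{\hat{\boldsymbol\rho}}\le V+q_{M^*}$, which restates the definition of $V$. Along the segment from $\mathbf 0$ to $\boldsymbol\alpha^*$ the left side is concave and starts at a nonnegative value. The right side is a parabola that meets it at $\boldsymbol\alpha^*$. This forces $q_{M^*}(\boldsymbol\alpha^*)\le V$, which gives (10). The two bounds in (11) come from evaluating the inequality at $\mathbf 0$ and at subgradients of the losses at zero. The supplement gives the complete argument.

Since no smoothness or strict convexity is used, the proof covers the hinge, absolute and Huber losses directly. By (3), the conclusion also bounds the predictor, $\|\hat{\boldsymbol\theta}\|^2\le 2c/\gamma$, and each weighted loss, $\hat\rho_i\,\ell_i(\mathbf x_i^\top\hat{\boldsymbol\theta})\le c$.

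## 6 A Worked Example

The following instance explains the hypotheses and conventions above. It is not used in the proof of Theorem 1.

**Proposition 1** *Take $\ell(y,z)=|y-z|$, $\gamma=1/4$, and the three examples $(x_i,y_i)=(s,s),\,(s,-s),\,(0,t)$, where $s\ge1$ and $t>1$. The unique minimizer in (7) is*

$$M^\circ=\mathbf g\mathbf g^\top+\mathbf h\mathbf h^\top,\qquad \mathbf g=(1,\tfrac12,\tfrac12,-1),\quad \mathbf h=\tfrac{\sqrt3}2(0,1,-1,0).$$

**Boundedness:** Here $\hat{\boldsymbol\rho}=(\frac34,\frac34,0)$, so for every $\theta$

$$R(\hat{\boldsymbol\rho},\theta)\ge\tfrac34\big(|s-s\theta|+|s+s\theta|\big)\ge\tfrac32s.$$

Thus no bound holds when $\mathbf y$ and $K$ may grow together. The same instance can be written with the bounded targets $1/s,-1/s,1/t$ and the $1$-Lipschitz loss $|1/y-z|$. This is why Section 2 ties bounded targets to the loss.

**Eigenvector Rounding:** Section 4 of [9] forms $\bar{\boldsymbol\nu}=\sum_j\sigma_j\boldsymbol\nu_j$ from a spectral decomposition $M^*/(n+1)=\sum_j\sigma_j\boldsymbol\nu_j\boldsymbol\nu_j^\top$, and takes the weights $\bar\rho_i=\frac12(1+\sqrt{n+1}\,\bar\nu_i)$. Lemma 2 of [9] identifies these with (9). The identification holds if every $\boldsymbol\nu_j$ has leading entry $1/\sqrt{n+1}$, but it can fail otherwise.

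In Proposition 1, the vectors $\mathbf g$ and $\mathbf h$ are orthogonal eigenvectors of $M^\circ/4$, with eigenvalues $5/8$ and $3/8$. For every choice of signs,

$$\bar\rho_3=\tfrac12\big(1\pm\sqrt{5/8}\,\big)>\tfrac1{10}.$$

Hence $R(\bar{\boldsymbol\rho},\theta)\ge t/10$ for all $\theta$. This is unbounded in $t$ although $K$ is fixed, so the theorem must be read with the rule (9).

## 7 Conclusion

The robustness guarantee for relaxed clipping follows from weak duality and from the form of the relaxed objective as a concave function minus a nonnegative quadratic. The proof uses little about the feasible set in (7). It therefore applies unchanged to any tightening of that set that retains the matrices $\mathbf m\mathbf m^\top$ of binary weights. It would be useful to know whether a tractable tightening, with a suitable rounding rule, can handle targets and features that grow together.

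---

# Supplementary Material

## Proof Details

### Proof of Lemma 1

Let $\boldsymbol\rho\in[0,1]^n$ and $\mathbf w=\sum_i\rho_i\alpha_i\mathbf x_i$. Applying (1) with $z=\mathbf x_i^\top\boldsymbol\theta$ in (6) gives

$$\hat R(\boldsymbol\rho,\boldsymbol\alpha)\le R(\boldsymbol\rho,\boldsymbol\theta)-\frac1{2\gamma}\|\gamma\boldsymbol\theta+\mathbf w\|^2\le R(\boldsymbol\rho,\boldsymbol\theta). \tag{12}$$

Since $\boldsymbol\rho^*$ is binary, its matrix $\mathbf m\mathbf m^\top$ is feasible in (7). Therefore $V\le\sup_{\boldsymbol\alpha}\hat R(\boldsymbol\rho^*,\boldsymbol\alpha)\le R^*\le R(\mathbf 0,\mathbf 0)=n$. ∎

For Theorem 1, abbreviate $L=L_{\hat{\boldsymbol\rho}}$ and $q=q_{M^*}$. By (7) and (8),

$$L(\boldsymbol\alpha)\le V+q(\boldsymbol\alpha)\quad\text{for all }\boldsymbol\alpha,\text{ with equality at }\boldsymbol\alpha^*. \tag{13}$$

### Proof of Theorem 1 (Part 1)

The function $L$ is concave, and $L(\mathbf 0)\ge0$ by (2). So for $0<\tau<1$, inequality (13) gives

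$$\tau\big(V+q(\boldsymbol\alpha^*)\big)=\tau L(\boldsymbol\alpha^*)\le L(\tau\boldsymbol\alpha^*)\le V+\tau^2q(\boldsymbol\alpha^*).$$

Rearranging and dividing by $1-\tau$ yields $\tau q(\boldsymbol\alpha^*)\le V$. Letting $\tau\to1$ yields $q(\boldsymbol\alpha^*)\le V$. By (6),

$$\hat R(\hat{\boldsymbol\rho},\boldsymbol\alpha^*)\le L(\boldsymbol\alpha^*)=V+q(\boldsymbol\alpha^*)\le2V.$$

Lemma 1 supplies the rest of (10). ∎

### Proof of Theorem 1 (Part 2)

Since $R(\hat{\boldsymbol\rho},\hat{\boldsymbol\theta})\le R(\hat{\boldsymbol\rho},\mathbf 0)$, it suffices to bound $R(\hat{\boldsymbol\rho},\mathbf 0)=\sum_i(1-\hat\rho_i+\hat\rho_i\ell_i(0))$. By (2), and (13) at $\mathbf 0$,

$$R(\hat{\boldsymbol\rho},\mathbf 0)\le L(\mathbf 0)+\sum_i\hat\rho_i\,d(y_i)\le V+\sum_id(y_i).$$

Next let $\beta_i$ be a subgradient of $\ell_i$ at $0$. Then $|\beta_i|\le b$, and $-\ell_i^*(\beta_i)=\ell_i(0)$ by (1). By (13) at $\boldsymbol\beta$,

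$$R(\hat{\boldsymbol\rho},\mathbf 0)=L(\boldsymbol\beta)\le V+q(\boldsymbol\beta)\le V+\frac{b^2}{2\gamma}\Big(\sum_i\sqrt{K_{ii}}\Big)^2.$$

The last step is the triangle inequality in (8), using $\|\mathbf u_i\mathbf x_i^\top\|_F\le\|\mathbf x_i\|=\sqrt{K_{ii}}$. ∎

**Remark:** The exact reformulation [9, Theorem 1] was not needed, but it also follows from (12). In our notation it reads $R^*=\min_{\boldsymbol\rho\in\{0,1\}^n}\sup_{\boldsymbol\alpha}\hat R(\boldsymbol\rho,\boldsymbol\alpha)$. Subdifferentials of finite convex functions obey the sum rule and the chain rule for linear maps [5, Theorems 23.8 and 23.9]. So if $\boldsymbol\theta$ minimizes $R(\boldsymbol\rho,\cdot)$, there are subgradients $\alpha_i$ of $\ell_i$ at $\mathbf x_i^\top\boldsymbol\theta$ with $\gamma\boldsymbol\theta+\mathbf w=\mathbf 0$. Both inequalities in (12) are then tight, so $\sup_{\boldsymbol\alpha}\hat R(\boldsymbol\rho,\boldsymbol\alpha)=\min_{\boldsymbol\theta}R(\boldsymbol\rho,\boldsymbol\theta)$. Minimizing over binary $\boldsymbol\rho$ gives the claim.

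### Proof of Proposition 1

Here $\ell_i^*(a)=ay_i$ for $|a|\le1$, and $\ell_i^*$ is infinite elsewhere. Put $\boldsymbol\alpha^\circ=(-\frac1{2s},\frac1{2s},-1)$. For any feasible $M$, equation (8) gives

$$\begin{aligned}-\operatorname{tr}(MT(\boldsymbol\alpha^\circ))&=3-\tfrac12(\rho_1+\rho_2)+(t-1)\rho_3-\tfrac18\|\mathbf v_1-\mathbf v_2\|^2\\&=\tfrac{15}8+\tfrac18\|\mathbf v_1+\mathbf v_2-\mathbf v_0\|^2+(t-1)\rho_3.\end{aligned}$$

This exceeds $15/8$ unless $\mathbf v_1+\mathbf v_2=\mathbf v_0=-\mathbf v_3$, that is, unless $M=M^\circ$. At $M^\circ$, with $a_1=-s\alpha_1$ and $a_2=s\alpha_2$,

$$-\operatorname{tr}(M^\circ T(\boldsymbol\alpha))=\tfrac32+\tfrac34(a_1+a_2)-\tfrac32(a_1^2-a_1a_2+a_2^2).$$

This concave quadratic has maximum $15/8$, attained at $a_1=a_2=\frac12$. Hence $M^\circ$ is the unique minimizer. ∎
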